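\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\pr#1{\mathbb{P}\left(#1\right)}
\def\av#1{\left\langle #1\right\rangle}

\begin{document}

\title{Delay Limits of Empty-Carrier WDM Passive Optical Networks
with Discrete Reflection Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passive Optical Networks (PONs) with reflective terminals can alternate
downstream data and an empty upstream carrier on one wavelength. Since
echoes of downstream data corrupt upstream data, the existing delay
analysis charges one round-trip time per cycle as a guard. In this paper
we determine how much of the resulting queueing delay is avoidable when
the echoes come only from $m$ known reflection points. We use a slotted
model with round-trip time $n$, spare capacity $\varepsilon$, i.i.d.\
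arrivals of bounded variance, and one wavelength of which each direction
needs a share bounded away from zero. For uniformly random reflection
points we find a threshold at $\varepsilon$ of order $n^{-1/m}$,
uniformly in $m$. With probability tending to one as $n\to\infty$,
$(i)$ if $\varepsilon n^{1/m}\to\infty$, a fixed frame achieves mean
backlog $O(1/\varepsilon)$, independently of $n$, and $(ii)$ if
$\varepsilon n^{1/m}\to0$, a guard time spanning all reflection points
is asymptotically optimal, including the leading constant, even among
schedules that know future arrivals. The backlog in case $(ii)$ is of
order $n/\varepsilon$. For small $\varepsilon$, the worst fiber length
and placement give an optimal backlog of $(\Theta(1)/\varepsilon)^{m+1}$.
We also give upper and lower bounds for every individual placement.
\end{abstract}

\section{Introduction}
A Wavelength Division Multiplexing (WDM) Passive Optical Network (PON)
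can avoid a laser per wavelength in each Optical Network Unit (ONU) by
letting the ONU modulate and reflect light supplied by the Optical Line
Terminal (OLT). Aurzada et al.~\cite{Au} analyze two ways of supplying
this light: remodulation of the downstream signal, and an \emph{empty
carrier}. With an empty carrier, downstream data that are reflected at a
splice or connector can collide with upstream data. The OLT in~\cite{Au}
therefore waits one round-trip time after a carrier before it sends data
on the same wavelength. The resulting delay estimate grows like the
round-trip time divided by the spare capacity, and the empty carrier is
found to perform much worse than remodulation.

The guard time protects against an echo from every point of the fiber.
Splices and connectors, however, sit at fixed positions that can be
measured. An OLT that knows them can try to interleave the two directions
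so that all echoes miss the upstream data.

In this paper, we determine how far such interleaving can reduce the
delay. Let the round-trip time be $n$ slots and let there be $m$
reflection points. Suppose that the two directions need fractions
$\theta_d$ and $\theta_u$ of one shared wavelength, which leaves the spare
capacity $\varepsilon=1-\theta_d-\theta_u$. Let $Q^*$ be the least mean
backlog over all schedules; it is proportional to the least mean queueing
delay. For i.i.d.\ arrivals of bounded variance, and $\theta_d,\theta_u$
bounded away from zero, we obtain three results.

(A) For every placement of the reflection points, $Q^*$ is bounded above
and below in terms of the shortest period that nearly divides all echo
delays. The tolerances in the two bounds differ by a factor $O(m)$.

(B) For independent, uniformly placed reflection points, $n\to\infty$, and
arbitrary $m=m(n)$, with probability tending to one,
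\[
Q^*=\begin{cases}
O(1/\varepsilon) & \text{if } \varepsilon n^{1/m}\to\infty,\\
(1+o(1))\,\theta_d\theta_u\,s/\varepsilon
   & \text{if } \varepsilon n^{1/m}\to0 .
\end{cases}
\]
Here $s\le n$ is the round-trip time, rounded up, between the ONUs and the
reflection point farthest from them. The second expression is the backlog
obtained with a plain guard time of $s$ slots. Thus, above the threshold
the round-trip time disappears from the queueing delay. Below it, the only
first-order improvement is to shorten the guard time from $n$ to $s$.

(C) For small $\varepsilon$, the supremum of $Q^*$ over all fiber lengths
and placements is $(\Theta(1)/\varepsilon)^{m+1}$, with constants that do
not depend on $m$. Each reflection point thus raises the worst-case
exponent by one.

These results concern discrete reflections in a slotted model. They do not
cover distributed Rayleigh backscatter, and the queueing delay excludes the
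fixed propagation and report-grant latencies.

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:op}
describes the operation and the model. We derive upper bounds in
Section~\ref{sec:up} and lower bounds in Section~\ref{sec:low}.
Section~\ref{sec:all} assembles them into precise versions of (A)--(C).
Section~\ref{sec:num} gives two examples, and Section~\ref{sec:con}
concludes.

\section{Related Work}
\label{sec:rel}
Reflections in PONs with reflective ONUs have mainly been addressed in the
physical layer, for instance with chirped signals~\cite{Ba} or
cross-seeding~\cite{Li}. The packet-level analysis in~\cite{Au} takes the
guard time as given and folds it into the service times of an M/G/1 queue.
We keep the collision mechanism of~\cite{Au} and optimize over all
schedules that avoid collisions.

With a mandatory guard time, a shared wavelength is a two-queue polling
system with switchover times~\cite{Ta}. Reiman and Wein~\cite{RW} study
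the control of such systems, and Lan and Olsen~\cite{LO} give fluid lower
bounds. The expression $\theta_d\theta_u s/\varepsilon$ is the familiar
fluid cost from this literature. These bounds charge for every switchover.
They do not apply here, since a collision-free schedule may change
direction many times within one round trip.

Exploiting propagation delays to align interference is an established
idea~\cite{CJ,GTY,CMS,YML}, and Diophantine approximation has been used
for this purpose in~\cite{SH}. Radar designers similarly choose pulse
periods so that unwanted echoes miss the receive window~\cite{CM}. Our
aligned frame is an instance of this idea. Closest to our model is the
work of Grokop, Tse, and Yates~\cite{GTY}, who consider uniformly random
path delays and bound the bandwidth needed for high throughput among many
users. These network studies concern throughput. In our setting long frames
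already achieve every load below capacity, and the question is the
queueing delay. We are not aware of an earlier lower bound on this delay
that covers schedules which exploit the echo positions.

The scale $n^{1/m}$ is known from random abelian Cayley graphs with $n$
vertices and $m$ generators. It governs their diameter for fixed
$m$~\cite{AG,MS}, and Hermon and Olesker-Taylor~\cite{HO} show, under a
condition on the rank of the group, that their spectral gap is of order
$n^{-2/m}$. Buser-type inequalities~\cite{KKRT,DO} relate the spectrum of
such a graph to its edge boundaries by averaging over repeated shifts, at
the cost of a factor $\sqrt m$. We borrow the averaging over shifts and
the union bound over frequencies. We choose the weights so that the
exponential moment is the integral of a Poisson kernel, which keeps our
threshold uniform in $m$.

\section{Empty-Carrier Operation}
\label{sec:op}

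\subsection{Reflections}
Time is slotted, and a wavelength carries one data unit per slot. The
round-trip time between the OLT and the ONUs is an integer number $n$ of
slots. There are $m\ge1$ reflection points. We denote by $x_i\in(0,n)$ the
round-trip time between point $i$ and the ONUs, and assume that no $x_i$
is an integer.

We label an upstream slot by the time $t$ at which its carrier leaves the
OLT. The upstream data reach the OLT during $[t+n,t+n+1)$. Downstream data
sent in slot $t'$ return from point $i$ during
$[t'+n-x_i,t'+n-x_i+1)$. The two overlap if and only if
$|t'-t-x_i|<1$. Also $t'\neq t$, because the carrier must be empty. The
forbidden differences $t'-t$ therefore form the set
\begin{equation}
S=\{0\}\cup\bigcup_{i=1}^m\{s_i,s_i+1\},\qquad
s_i=\lfloor x_i\rfloor,\qquad s=\max S\le n .
\end{equation}
As in~\cite{Au}, echoes of the carrier are harmless. The guard rule
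of~\cite{Au} forbids all of $\{0,\ldots,n\}$.

\subsection{Network Model}
There are $W\ge1$ wavelengths. In slot $t\ge0$, $A_d(t)$ downstream and
$A_u(t)$ upstream units become eligible for transmission. These are two
independent i.i.d.\ sequences of nonnegative integers, with means
$\lambda_d,\lambda_u$ and finite variances $\sigma_d^2,\sigma_u^2$. We put
$\sigma^2=\sigma_d^2+\sigma_u^2$. This covers Poisson packet traffic when
packets may be split into units. We treat the report-grant exchange as a
fixed latency before eligibility, neglect burst overheads, and let any
wavelength serve any unit. Further restrictions on the schedule would
leave the lower bounds valid.

We consider the loads that are below capacity but cannot be carried by
dedicating each wavelength to one direction. Equivalently, the fractional
parts $\theta_d,\theta_u$ of $\lambda_d,\lambda_u$ satisfy
\begin{equation}\label{load}
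\varepsilon:=W-\lambda_d-\lambda_u=1-\theta_d-\theta_u>0,\qquad
\theta:=\min(\theta_d,\theta_u)>0 .
\end{equation}
For $W=1$, this includes all positive loads with $\lambda_d+\lambda_u<1$.

A \emph{schedule} consists of random variables $X_w(t),Y_w(t)\in\{0,1\}$
that indicate a downstream and an upstream transmission on wavelength $w$
in slot $t$. They must satisfy
\begin{equation}\label{coll}
Y_w(t)+X_w(t+j)\le1\qquad\text{for all } w,\ t,\text{ and } j\in S .
\end{equation}
With $X=\sum_wX_w$ and $Y=\sum_wY_w$, the backlogs
\[
Q_d(t+1)=Q_d(t)+A_d(t)-X(t),\qquad Q_u(t+1)=Q_u(t)+A_u(t)-Y(t)
\]
start at zero and must stay nonnegative. A schedule may be randomized and
may depend on the $x_i$ and on all past and future arrivals. For given
$x_i$ we define
\begin{equation}\label{Qstar}
Q^*=\inf_{\text{schedules}}\ \limsup_{N\to\infty}
 \frac1N\sum_{t<N}\E[Q_d(t)+Q_u(t)] .
\end{equation}
By Little's law, the corresponding mean queueing delay of a unit is
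$Q^*/(W-\varepsilon)$ slots.

For reference, the total backlog is never smaller than that of a single
queue served at rate $W$. The stationary mean of that queue is
$(\sigma^2+\varepsilon^2-\E U^2)/(2\varepsilon)$, where the unused service
$U\in[0,W]$ has mean $\varepsilon$~\cite{Ma}. Hence
\begin{equation}\label{pool}
Q^*\ge\frac{\sigma^2}{2\varepsilon}-\frac W2 .
\end{equation}

Finally, let $\|y\|$ be the distance from $y$ to the nearest integer. For a
tolerance $\delta>0$, we define the \emph{alignment period} $T(\delta)$ by
\begin{equation}\label{Tdef}
\frac1{T(\delta)}=\max\bigl\{\alpha\in(0,\delta]:\
 \|\alpha x_i\|\le\delta\ \text{ for } i=1,\ldots,m\bigr\}.
\end{equation}
The maximum exists, since the conditions are closed and hold for all small
$\alpha>0$.

\section{Delay Analysis of Fixed Frames}
\label{sec:up}
In this section we dedicate $\lfloor\lambda_d\rfloor$ wavelengths to the
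downstream direction and $\lfloor\lambda_u\rfloor$ to the upstream
direction. By (\ref{load}), one wavelength remains. We offer its slots to
the two directions in a fixed pattern that respects (\ref{coll}). An
offered slot is used whenever data are waiting, so no knowledge of future
arrivals is needed.

Suppose that the downstream direction is offered $B(t',t)$ slots in total
during $[t',t)$. Then
$Q_d(t)=\max_{0\le t'\le t}[\sum_{t'\le v<t}A_d(v)-B(t',t)]$. Kingman's
bound~\cite{Ki} states that a random walk with drift $-\beta<0$ and step
variance $\sigma_d^2$ has expected supremum at most $\sigma_d^2/(2\beta)$.
Adding and subtracting $(\lambda_d+\beta)(t-t')$, we obtain
\begin{equation}\label{king}
\E Q_d(t)\le\frac{\sigma_d^2}{2\beta}
 +\max_{0\le t'\le t}\bigl[(\lambda_d+\beta)(t-t')-B(t',t)\bigr]
\end{equation}
for every $\beta>0$. The upstream direction is analogous.

\subsection{Delay with a Guard Time}
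Consider a frame of $M$ slots that consists of $b_u$ upstream slots, at
least $s$ idle slots, and $b_d$ downstream slots, in this order. It
respects (\ref{coll}). We choose
\[
\beta=\frac{\varepsilon}{4\sqrt s},\quad
M=\Bigl\lceil\frac{s+2}{\varepsilon-2\beta}\Bigr\rceil,\quad
b_d=\lceil(\theta_d+\beta)M\rceil,\quad
b_u=\lceil(\theta_u+\beta)M\rceil .
\]
The windows fit, because
$b_d+b_u+s\le(1-\varepsilon+2\beta)M+2+s\le M$. Moreover,
$M\le(s+2)(1+s^{-1/2})/\varepsilon+1\le(s+6\sqrt s)/\varepsilon$.

Let $p=b_d/M\ge\theta_d+\beta$. The maximum in (\ref{king}) is at most the
periodic sawtooth that rises from zero with slope $p$ outside the
downstream window and returns to zero with slope $-(1-p)$ inside it. The
time average of this sawtooth is $p(1-p)M/2$. Since
$\theta_d\le p\le1-\theta_u$, we have
$p(1-p)\le(1-\theta_u)(1-\theta_d)=\theta_d\theta_u+\varepsilon$. Also
$p(1-p)\le1/4$. Adding the two directions gives
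\begin{equation}\label{guard}
Q^*\le\min\Bigl(\theta_d\theta_u+\varepsilon,\frac14\Bigr)M
  +\frac{\sigma^2}{2\beta}
\le\frac s\varepsilon\left(\theta_d\theta_u+\varepsilon
  +\frac{2(1+\sigma^2)}{\sqrt s}\right).
\end{equation}

\subsection{Delay with an Aligned Frame}
Let $\delta=\varepsilon/8$, $T=T(\delta)$, and $\alpha=1/T$. We offer slot
$t$ according to the fractional part of $\alpha t$:
\[
\text{upstream on }[0,\theta_u+2\delta),\qquad
\text{downstream on }[\theta_u+4\delta,1-2\delta).
\]
The second interval has length $\theta_d+2\delta$. Every nonzero $j\in S$
is within distance one of some $x_i$, so (\ref{Tdef}) gives
$\|\alpha j\|\le2\delta$. If $t$ is an upstream slot, then $\alpha(t+j)$
lies in $[-2\delta,\theta_u+4\delta)$ modulo one, and $t+j$ is not a
downstream slot. Thus (\ref{coll}) holds.

Each period $[kT,(k+1)T)$ contains at least
$(\theta_d+2\delta)T-1\ge(\theta_d+\delta)T$ downstream slots of the shared
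wavelength. An interval of length $L$ contains at least $L/T-2$ full
periods. Hence $B(t',t)\ge(\lambda_d+\delta)(t-t')-2T$. Using
(\ref{king}) with $\beta=\delta$ in both directions, we obtain
\begin{equation}\label{aligned}
Q^*\le4\,T(\varepsilon/8)+\frac{4\sigma^2}{\varepsilon}.
\end{equation}

\subsection{Length of the Aligned Frame}

\subsubsection{Arbitrary Reflection Points}
We use the positivity argument from the Fourier proof of Dirichlet's
approximation theorem. For $\delta\le1/8$ and $a>0$, let
\[
g(y)=\Bigl(1-\frac{\|y\|}{\delta}\Bigr)_+,\quad
G(\alpha)=\prod_{i=1}^mg(\alpha x_i),\quad
Z(a)=\int_{-a}^a\Bigl(1-\frac{|\alpha|}a\Bigr)G(\alpha)\,d\alpha .
\]
The Fourier coefficients of $g$ are nonnegative and summable, and the
constant coefficient is $\delta$. The weight $(1-|\alpha|/a)_+$ has
integral $a$ and a nonnegative Fourier transform. Expanding $G$ and keeping
only the product of the constant coefficients gives, for every placement,
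\begin{equation}\label{Z}
Z(a)\ge a\delta^m .
\end{equation}
Since $G\le1$, and $G$ vanishes for $1/T(\delta)<|\alpha|\le\delta$, we also
have $Z(\delta)\le2/T(\delta)$. Therefore
\begin{equation}\label{dirichlet}
T(\delta)\le2\delta^{-(m+1)} .
\end{equation}

\subsubsection{Random Reflection Points}
Now let the $x_i$ be independent and uniform on $(0,n)$, and put
$H=n\delta^m$. Suppose first that $m\ge2$. If $T(\delta)>8/\delta$, then
\[
\delta^{m+1}\le Z(\delta)\le\int_{-\delta/8}^{\delta/8}G(\alpha)\,d\alpha
 \le2Z(\delta/4).
\]
In that case the variable $Z(\delta/4)-\delta^{m+1}/4$ is at least
$\delta^{m+1}/4$. By (\ref{Z}) this variable is always nonnegative, so we
can apply Markov's inequality to it.

From $\int_0^zg\le\delta z+\delta/2$ we get
$\E g(\alpha x_i)\le\min(1,\delta+\delta/y)$ with $y=2n|\alpha|$. By
independence and a change of variables,
\[
\pr{T(\delta)>8/\delta}\le\frac4{n\delta^{m+1}}
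 \int_0^{n\delta/2}\bigl[\min(1,\delta+\delta/y)^m-\delta^m\bigr]dy .
\]
For $y\le1$ the integrand is at most $\min(1,2\delta/y)^2$, whose integral
is at most $4\delta$. For $y\ge1$ it is at most $(2\delta)^m/y$, by
convexity of $z\mapsto(1+z)^m$ on $[0,1]$. This part contributes at most
$(2\delta)^m\sqrt{n\delta}$, since $\ln z\le\sqrt z$. Using
$n\delta\ge8^{m-1}H$, we bound the probability by
\[
\frac{16}H+\frac{4\cdot2^m}{\sqrt{n\delta}}\le\frac{16}H+\frac8{\sqrt H}.
\]

For $m=1$, the interval $[\delta/8,\delta]$ contains a multiple of $1/x_1$
unless $x_1<8/(7\delta)$, which has probability at most $8/(7H)$. For
$H\ge100$ both bounds are at most $10/\sqrt H$, and for $H<100$ this
quantity exceeds one. Hence, for all $m\ge1$,
\begin{equation}\label{Trandom}
\pr{T(\delta)>8/\delta}\le10\,(n\delta^m)^{-1/2}.
\end{equation}

\section{Delay Analysis of Arbitrary Schedules}
\label{sec:low}
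A schedule that wastes little capacity must nearly repeat itself after
each echo delay. We show that, unless the echo delays can be aligned, such
a schedule keeps its direction for long periods. We then bound the backlog
that builds up during these periods. We present the downstream direction.
The upstream direction is treated in the same way, with (\ref{coll}) read
as $X_w(t)+Y_w(t-j)\le1$.

\subsection{Time Averages}
Fix a schedule for which the limit superior in (\ref{Qstar}) is finite. For
a sequence of random variables $F(t)$, let $\av{F}$ be the limit of
$N^{-1}\sum_{t<N}\E F(t)$ along a subsequence of values of $N$. Finitely
many undefined initial terms are omitted. Only countably many sequences
occur below, all with bounded averages, so one subsequence serves for all
of them. It suffices to bound $\av{Q_d}+\av{Q_u}$ from below.

We have $\E Q_d(N)=o(N)$. Indeed, a backlog falls by at most $W$ per slot.
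If $\E Q_d(N)\ge cN$ for infinitely many $N$, then $\E Q_d\ge cN/2$ during
the following $\lfloor cN/(2W)\rfloor$ slots, and the averages in
(\ref{Qstar}) are unbounded. The same holds for $Q_u$. It follows that
$\av X=\lambda_d$ and $\av Y=\lambda_u$. All sequences below other than the
backlogs have bounded expectations, so all our averages are invariant under
time shifts.

We measure the change of the schedule over a lag $j$ by
\[
V(j)=\sum_w\av{|X_w(t+j)-X_w(t)|}.
\]
The triangle inequality gives
\begin{equation}\label{sub}
V(kj)\le kV(j),\qquad k=1,2,\ldots
\end{equation}
For $j\in S$, the variables $1-Y_w(t)-X_w(t+j)$ are nonnegative by
(\ref{coll}), and their averages sum over $w$ to $\varepsilon$. Subtracting
these variables for two elements $j,j'\in S$ shows that
$V(j-j')\le2\varepsilon$. In particular,
\begin{equation}\label{gen}
V(j)\le2\varepsilon\qquad\text{for } j\in\{1,s_1,\ldots,s_m,s\}.
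\end{equation}

\subsection{Spectrum of a Schedule}
The sequence $j\mapsto\sum_w\av{X_w(t)X_w(t+j)}$ is positive semidefinite.
By Herglotz's theorem, it is the sequence of Fourier coefficients of a
finite measure $\mu$ on $(-1/2,1/2]$. As $X_w$ takes only the values $0$
and $1$, absolute differences equal squared differences, and
\begin{equation}\label{spec}
V(j)=\int4\sin^2(\pi j\alpha)\,\mu(d\alpha).
\end{equation}

\subsubsection{Low Frequencies}
Let $j\ge1$. For $|\alpha|\le1/(6j)$ we have
$\sin^2(2\pi j\alpha)\ge3\sin^2(\pi j\alpha)$. These frequencies therefore
contribute at most $V(2j)/3\le2V(j)/3$ to (\ref{spec}). The remaining
frequencies contribute at least $V(j)/3$, whence
\begin{equation}\label{lowfreq}
V(j)\le12\,\mu\bigl(|\alpha|>1/(6j)\bigr).
\end{equation}

\subsubsection{Misaligned Frequencies}
For $0<\eta\le1/2$, put $r=(1-\eta)/(1+\eta)$ and
\begin{equation}\label{psi}
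\psi(y)=\sum_{k\ge1}\frac{r^k}k\,4\sin^2(\pi ky)
 =\ln\frac{1-2r\cos2\pi y+r^2}{(1-r)^2}
 =\ln\Bigl(\cos^2\pi y+\frac{\sin^2\pi y}{\eta^2}\Bigr).
\end{equation}
This function is even and nonnegative and has period one. The last
expression yields three further properties:
\begin{itemize}
\item If $\|y\|\ge\eta$, then $|\sin\pi y|\ge2\eta$, and so
$\psi(y)\ge\ln(5-4\eta^2)>1$.
\item We have $|\psi'|\le\pi/\eta$, because the argument of the logarithm
is at least $2|\sin\pi y\cos\pi y|/\eta$.
\item We have $\int_0^{1/2}e^{-\psi(y)}dy=\eta/2$, by the substitution
$z=\tan\pi y$.
\end{itemize}
By (\ref{sub}), (\ref{spec}), and the series in (\ref{psi}),
\[
\int\psi(j\alpha)\,\mu(d\alpha)=\sum_{k\ge1}\frac{r^k}kV(kj)
 \le\frac r{1-r}V(j)\le\frac{V(j)}{2\eta}.
\]
Together with (\ref{gen}) and the first property, this gives
\begin{equation}\label{tail}
\mu\bigl(\|j\alpha\|\ge\eta\bigr)\le\int\psi(j\alpha)\,\mu(d\alpha)
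 \le\frac\varepsilon\eta\qquad\text{for } j\in\{1,s_1,\ldots,s_m\}.
\end{equation}

\subsection{Backlog of a Slowly Changing Schedule}
\label{sec:saw}
Suppose that $V(j)\le\nu$ for $1\le j\le J$. Summing the backlog recursion
over $J$ slots gives
\begin{equation}\label{step}
Q_d(t+J)-Q_d(t)=J\bigl(\lambda_d-X(t)+R(t)\bigr),
\end{equation}
where
\[
R(t)=\frac1J\sum_{j=0}^{J-1}\bigl(A_d(t+j)-\lambda_d\bigr)
 -\frac1J\sum_{j=0}^{J-1}\bigl(X(t+j)-X(t)\bigr).
\]
We bound the two sums separately, so dependence between the schedule and
the arrivals does not matter, and obtain
\begin{equation}\label{err}
\av{|R|}\le\nu+\sigma_d/\sqrt J .
\end{equation}

We now take $J=s$. Call slot $t$ \emph{low} if
$X(t)\le\lfloor\lambda_d\rfloor$, and \emph{high} otherwise. Then
$\lambda_d-X(t)\ge\theta_d$ in a low slot, and
$\lambda_d-X(t)\le-(1-\theta_d)$ in a high slot. Let $p$ be the frequency
of low slots, i.e., the time average of their indicator.

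By shift invariance, changes from low to high between $t$ and $t+s$ have
the same frequency as changes from high to low. The two frequencies sum to
at most $V(s)\le2\varepsilon$, so each is at most $\varepsilon$.
Consequently:
\begin{itemize}
\item The event that $t,t-s,\ldots,t-ks$ are all low has frequency at
least $p-k\varepsilon$.
\item The event that $t,t+s,\ldots,t+ks$ are all high has frequency at
least $1-p-k\varepsilon$.
\end{itemize}
Let $h=\lfloor1/\varepsilon\rfloor$. Let $\ell(t)$ and $\ell'(t)$ count the
$k\in\{1,\ldots,h\}$ for which the first and the second event occur,
respectively. Then
\[
\av\ell\ge\sum_{k\ge1}(p-k\varepsilon)_+\ge\frac{p^2}{2\varepsilon}-1,
\qquad
\av{\ell'}\ge\frac{(1-p)^2}{2\varepsilon}-1 .
\]

In a low slot, $\ell'(t)=0$ and $Q_d(t)\ge Q_d(t)-Q_d(t-\ell(t)s)$. In a
high slot, $\ell(t)=0$ and $Q_d(t)\ge Q_d(t)-Q_d(t+\ell'(t)s)$. Expanding
these differences with (\ref{step}) gives, for all $t\ge hs$,
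\[
\frac{Q_d(t)}s\ge\theta_d\,\ell(t)+(1-\theta_d)\,\ell'(t)
 -\sum_{k=-h}^{h-1}|R(t+ks)| .
\]
We average this inequality and use (\ref{err}) and
$\theta_dp^2+(1-\theta_d)(1-p)^2\ge\theta_d(1-\theta_d)\ge\theta_d\theta_u$.
The result is
\[
\av{Q_d}\ge\frac s\varepsilon\left(\frac{\theta_d\theta_u}2-\varepsilon
 -2\nu-\frac{2\sigma_d}{\sqrt s}\right).
\]
Note that $2(\sigma_d+\sigma_u)\le3\sigma$. Hence, if every schedule with
finite mean backlog satisfies $V(j)\le\nu$ for $1\le j\le s$ in both
directions, then
\begin{equation}\label{saw}
Q^*\ge\frac s\varepsilon\left(\theta_d\theta_u-2\varepsilon-4\nu
 -\frac{3\sigma}{\sqrt s}\right).
\end{equation}

\subsection{Arbitrary Reflection Points}
Let $0<\delta<1/2$. If $|\alpha|<\delta/2$ and $\|\alpha s_i\|<\delta/2$ for
all $i$, then $\|\alpha x_i\|<\delta$ for all $i$, and hence
$|\alpha|\le1/T(\delta)$. Applying (\ref{tail}) with $\eta=\delta/2$ to
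each of the $m+1$ lags gives
$\mu(|\alpha|>1/T(\delta))\le2(m+1)\varepsilon/\delta$. By
(\ref{lowfreq}),
\begin{equation}\label{Vgiven}
V(j)\le\frac{24(m+1)\varepsilon}\delta
 \qquad\text{for } 1\le j\le T(\delta)/6 .
\end{equation}

Now choose $\delta=48(m+1)\varepsilon/\theta$ and
$J=\lfloor T(\delta)/6\rfloor$, and suppose that $J\ge1$. Then
$\delta<1/2$, since otherwise $T(\delta)=1/\delta\le2$. So (\ref{err})
holds with $\nu=\theta/2$. As $X(t)$ is an integer,
$|\lambda_d-X(t)|\ge\theta$, and (\ref{step}) yields
\[
2\av{Q_d}\ge\av{|Q_d(t+J)-Q_d(t)|}\ge\frac{\theta J}2-\sigma\sqrt J
 \ge\frac{\theta J}4-\frac{\sigma^2}\theta .
\]
We conclude that
\begin{equation}\label{given}
Q^*\ge\frac\theta{48}\,T\Bigl(\frac{48(m+1)\varepsilon}\theta\Bigr)
 -1-\frac{\sigma^2}{2\theta}.
\end{equation}
This also holds for $J=0$, because the right-hand side is then negative.

\subsection{Random Reflection Points}
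For independent uniform $x_i$ we can remove the factor $m+1$. Let $K\ge1$
and $\eta=n^{-1/m}/(2600K)$. We call the placement \emph{misaligned} if
\begin{equation}\label{mis}
\sum_{i=1}^m\psi(\alpha s_i)\ge m\qquad
 \text{whenever } \frac1{6n}\le\alpha\le\eta .
\end{equation}
This property depends neither on the traffic nor on the schedule.

To bound the probability that it fails, consider the at most $5n$ grid
points $1/(6n)+k\eta/(\pi n)$ with integers $0\le k\le\pi n$. If $\alpha$
violates (\ref{mis}), there is a grid point $\alpha'$ with
$|\alpha-\alpha'|\le\eta/(\pi n)$. Then
$|\alpha s_i-\alpha'x_i|\le\eta+\eta/\pi$, and $|\psi'|\le\pi/\eta$ implies
\begin{equation}\label{grid}
\sum_{i=1}^m\psi(\alpha'x_i)<(\pi+2)m .
\end{equation}
For a fixed grid point, put $z=n\alpha'\ge1/6$. The third property of
$\psi$ gives
\[
\E e^{-\psi(\alpha'x_i)}=\frac1z\int_0^ze^{-\psi(y)}dy
 \le\eta\,\frac{\lceil2z\rceil}{2z}\le3\eta .
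\]
By independence and Markov's inequality, (\ref{grid}) has probability at
most $(3e^{\pi+2}\eta)^m\le(513\eta)^m$. Summing over the grid, we obtain
\begin{equation}\label{pmis}
\pr{\text{(\ref{mis}) fails}}\le5n(513\eta)^m\le K^{-m}.
\end{equation}

For a misaligned placement, (\ref{tail}) gives
\[
\mu\Bigl(|\alpha|>\frac1{6n}\Bigr)\le\mu(|\alpha|\ge\eta)
 +\frac1m\sum_{i=1}^m\int\psi(\alpha s_i)\,\mu(d\alpha)
 \le\frac{2\varepsilon}\eta .
\]
By (\ref{lowfreq}), every schedule with finite mean backlog then satisfies,
in both directions,
\begin{equation}\label{Vrandom}
V(j)\le\frac{24\varepsilon}\eta=62400\,K\varepsilon n^{1/m}
 \qquad\text{for } 1\le j\le n .
\end{equation}

\section{Overall Delay}
\label{sec:all}
All statements in this section refer to the model of
Section~\ref{sec:op} with loads satisfying (\ref{load}).

\subsection{A Given Placement}
The bounds (\ref{aligned}) and (\ref{given}) give result (A).

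\begin{theorem}\label{thm:given}
For every placement of $m$ reflection points,
\[
\frac\theta{48}\,T\Bigl(\frac{48(m+1)\varepsilon}\theta\Bigr)
 -1-\frac{\sigma^2}{2\theta}
\ \le\ Q^*\ \le\ 4\,T\Bigl(\frac\varepsilon8\Bigr)
 +\frac{4\sigma^2}\varepsilon .
\]
The aligned frame achieves the upper bound.
\end{theorem}

\subsection{A Random Placement}
Above the threshold, we insert (\ref{Trandom}) with
$\delta=\varepsilon/8$ into (\ref{aligned}). Below it, we insert
(\ref{Vrandom}) into (\ref{saw}) and compare with (\ref{guard}), using
$\varepsilon\le\varepsilon n^{1/m}$ and $3\sigma\le2(1+\sigma^2)$. The
exceptional probability comes from (\ref{pmis}) and from
$\pr{s<n/K}\le\pr{\max_ix_i<n/K}=K^{-m}$. This proves our main result.

\begin{theorem}\label{thm:random}
Let $m,n\ge1$, let $x_1,\ldots,x_m$ be independent and uniform on $(0,n)$,
and put $\kappa=\varepsilon n^{1/m}$ and $C_0=2.5\cdot10^5$.
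\begin{itemize}
\item[$(i)$] With probability at least $1-10(8/\kappa)^{m/2}$,
\[
Q^*\le\frac{256+4\sigma^2}\varepsilon .
\]
\item[$(ii)$] For every $K\ge1$, with probability at least $1-2K^{-m}$, we
have $s\ge n/K$ and, simultaneously for all $W$ and all admissible traffic,
\[
\left|\frac{\varepsilon Q^*}s-\theta_d\theta_u\right|
 \le C_0K\kappa+\frac{2(1+\sigma^2)}{\sqrt s}.
\]
\end{itemize}
The upper bounds are achieved by the aligned frame in $(i)$ and by the
frame with a guard time in $(ii)$.
\end{theorem}

Let $n\to\infty$ with $\sigma$ bounded and $\theta$ bounded away from zero.
If $\kappa\to\infty$, part $(i)$ gives $Q^*=O(1/\varepsilon)$ with
probability tending to one. For fixed $W$ and $\sigma>0$ and small
$\varepsilon$, this order is optimal by (\ref{pool}). If $\kappa\to0$, we
let $K\to\infty$ so slowly that $K\kappa\to0$ and $n/K\to\infty$. Part
$(ii)$ then shows that $Q^*$ divided by $\theta_d\theta_us/\varepsilon$
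tends to one in probability. This is result (B).

\subsection{The Worst Placement}
Fix $\theta_0>0$ and $\sigma_0$, and suppose that $\theta\ge\theta_0$ and
$\sigma\le\sigma_0$. We apply Theorem~\ref{thm:random}$(ii)$ with
\[
K=3,\qquad c=\frac{\theta_0^2}{12C_0},\qquad
n=\lfloor(c/\varepsilon)^m\rfloor .
\]
The event in the theorem has positive probability, and
$C_0K\kappa\le\theta_0^2/4$. For $\varepsilon\le c$ we have
$n\ge(c/\varepsilon)^m/2\ge c/(2\varepsilon)$. Hence the second error term
is also at most $\theta_0^2/4$ once $\varepsilon$ is below a constant that
depends only on $\theta_0$ and $\sigma_0$. Some placement therefore has
$Q^*\ge\theta_0^2n/(6\varepsilon)\ge(c/\varepsilon)^{m+1}$. Combining this
with (\ref{aligned}) and (\ref{dirichlet}) gives result (C).

\begin{theorem}\label{thm:worst}
For all $\theta_0,\sigma_0>0$ there are $c,\varepsilon_0>0$ such that, for
all $m\ge1$ and all admissible traffic with $\theta\ge\theta_0$,
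$\sigma\le\sigma_0$, and $\varepsilon\le\varepsilon_0$,
\[
\Bigl(\frac c\varepsilon\Bigr)^{m+1}
\le\ \sup_{n,\,x_1,\ldots,x_m}Q^*\ \le
8\Bigl(\frac8\varepsilon\Bigr)^{m+1}+\frac{4\sigma^2}\varepsilon .
\]
\end{theorem}

\section{Numerical Examples}
\label{sec:num}
The constants above are not optimized. In particular, $C_0$ is too large
to locate the threshold numerically for present fiber lengths. For a given
installation it is better to examine the echo delays directly, as in the
following two examples.

\subsection{A Favorable Placement}
Consider one 10~Gb/s wavelength, slots of 100~ns, and 100~km of fiber with
propagation speed $2\cdot10^8$~m/s, so that $n=10^4$. Reflection points at
31.416~km and 70.711~km from the ONUs give
$S=\{0,3141,3142,7071,7072\}$. Modulo 131, this set is $\{0,-2,-3\}$. In a
frame of 131 slots we may therefore offer slots $3,\ldots,66$ upstream and
slots $67,\ldots,130$ downstream.

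Let single units arrive as Poisson streams with
$\lambda_d=\lambda_u=0.475$, which is a load of 95\%. From (\ref{king})
with $\beta=64/131-0.475$, the mean backlog is at most
$0.95/(2\beta)+64\cdot67/131<68$. The mean queueing delay is thus below
7.2~$\mu$s. In comparison, the leading term
$\theta_d\theta_us/\varepsilon$ for a guard time corresponds to about
3.4~ms. Propagation and report-grant latencies add to both figures; in the
EPON analysis of~\cite{Au} they amount to 2~ms upstream at this distance.

\subsection{An Unfavorable Placement}
Let $m=2$, $x_2=x_1/\sqrt2$, $s\ge16$, and $\delta=1/(3\sqrt s)$. Suppose
that some $\alpha\in(1/(6s),\delta]$ satisfies $|\alpha x_1-q_1|\le\delta$
and $|\alpha x_2-q_2|\le\delta$ with integers $q_1,q_2$. Since
$\alpha x_1>1/12\ge\delta$, we have $q_1\ge1$, and so
\[
1\le|q_1^2-2q_2^2|=|q_1-\sqrt2q_2|\,|q_1+\sqrt2q_2|
 \le(1+\sqrt2)\,\delta^2\,(2s+1+\sqrt2)<1 .
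\]
This contradiction shows that $T(\delta)\ge6s$. By (\ref{Vgiven}), the
bound (\ref{saw}) holds with $\nu=216\,\varepsilon\sqrt s$. For bounded
$\sigma$ and $\theta$ bounded away from zero, these two explicit reflection
points therefore make the guard time asymptotically optimal whenever
$s\to\infty$ and $\varepsilon\sqrt s\to0$.

\section{Conclusions}
\label{sec:con}
We have bounded the queueing delay of empty-carrier operation over all
collision-free schedules, in a slotted model with $m$ known reflection
points and one shared wavelength. For random reflection points, a fixed
frame removes the round-trip time from the queueing delay when the spare
capacity is well above $n^{-1/m}$. Well below this level, neither
interleaving, nor dynamic bandwidth allocation, nor perfect traffic
prediction improves on a guard time spanning the reflection points to
first order. The exact behavior at $\varepsilon n^{1/m}$ of order one
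remains open, as does the best dependence on $m$ in
Theorem~\ref{thm:given}.

\end{document}
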